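# How Conservative Must a Scenario-Induced Box Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to build a data-driven uncertainty set is to enclose the scenarios in a box whose axes are their principal directions, and sometimes to intersect it with a second box. We ask how conservative such sets remain, relative to the convex hull of the scenarios, when their orthogonal axes are chosen in the best possible way. In dimension $m$, the worst-case ratio for one box is $m^{3/2-o(1)}$, and $m+1$ scenarios already force it. Hence no rule for choosing the axes improves on the exponent attained by a reweighted principal component analysis (PCA), although oblique axes always achieve the ratio $m$. A second box changes the exponent: every scenario set has two boxes whose intersection has ratio $O(m\ln m)$. No fixed number of boxes improves on this by more than a factor of order $\ln^2m$. We also determine how the ratio of one box depends on the anisotropy of the data.

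*Key words:* robust optimization, principal component analysis, bounding box, homothetic approximation

## 1. Introduction

A robust optimization (RO) model protects a decision against every point of an uncertainty set. When the uncertainty is described by $N$ scenarios in $\mathbb R^m$, the least conservative convex set containing the data is their convex hull. The resulting model grows with $N$, so the hull is often replaced by a larger set with a short description.

Cheramin et al. (2021) use the smallest box that contains the scenarios and is aligned with their principal directions; see Ning and You (2018) for a related set. They also intersect this box with the axis-parallel one, which reduces conservativeness in their knapsack experiments, and they note that the leading principal directions need not be the best choice. Two questions follow. How close to the convex hull can a box be if we may choose any orthogonal axes? Can a second box gain more than a constant factor?

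We measure conservativeness by the factor by which the hull must be enlarged to cover the uncertainty set. In the plane, Lassak (1993) and Schwarzkopf et al. (1998) proved that some rectangle always achieves the factor 2, which solved a problem of Pólya and Szegő. In dimension $m$, a theorem of Gordon et al. (2004) provides an *oblique* parallelotope with factor $m$, and this is optimal for a simplex. Recent work on approximation by affine images includes Bizeul and Klartag (2025) and Lassak and Szarek (2026). Affine maps do not preserve right angles, however. For boxes, John's theorem gives $m^{3/2}$, and we know of no earlier lower bound that grows faster than $m$.

Other studies use different criteria or different sets. Dimitrov et al. (2009) bound the volume of PCA boxes. Chumpitaz-Flores et al. (2026) select uncertainty directions from a dictionary, and Fairbrother et al. (2026) construct budgeted sets from scenarios with performance guarantees.

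Let $\rho_L(m)$ be the worst-case factor of the best intersection of $L$ boxes. Our contributions are the following.

1. We determine the exponent for one box. For large $m$,
$$m^{3/2}\exp\big(-C\sqrt{\ln m\,\ln\ln m}\big)\le\rho_1(m)\le m^{3/2}.$$
In particular, the planar theorem does not extend to dimension $m$ with a factor linear in $m$.

2. We prove $\rho_2(m)\le 52\,m\ln(m+1)$ and, for $L\le m/4$, $\rho_L(m)\ge c\,m/(\sqrt L\ln m)$. Thus the second box gains a factor $m^{1/2-o(1)}$, and any fixed number of further boxes gains only logarithms.

3. We show that for data of aspect ratio at most $\chi\ge3$, the worst-case factor of the best single box is $m^{1+o(1)}\sqrt{\min\{m,\ln\chi\}}$.

Section 2 defines the ratio and gives the bounds attained by PCA. Section 3 constructs the pair of boxes. Sections 4 and 5 prove the lower bounds for one box and for several boxes. Section 6 concludes.

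**Notation.** We write $[n]=\{1,\dots,n\}$ and denote the coordinate vectors by $e_i$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, $\|\cdot\|_1$ is the $\ell_1$ norm, and $\|\cdot\|_F$ is the Frobenius norm. Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$. In estimates, $c$ and $C$ are positive absolute constants. Auxiliary symbols are local to their section.

## 2. Scenario-Induced Boxes

Let $m\ge2$, and let $\mathcal S=\{s_1,\dots,s_N\}\subset\mathbb R^m$ have a full-dimensional convex hull $K$. An orthonormal basis $D=(d_1,\dots,d_m)$ induces the box
$$\mathcal U(\mathcal S,D)=\Big\{u:\ \min_j d_i^\top s_j\le d_i^\top u\le\max_j d_i^\top s_j,\ \ \forall i\in[m]\Big\}.$$
The principal directions give the set $\mathcal U_{\rm PCA}(\mathcal S,m)$ of Cheramin et al. (2021).

The *conservativeness ratio* of a compact set $\mathcal U\supseteq K$ is
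$$\rho(\mathcal U,\mathcal S)=\min\{\rho\ge1:\ \mathcal U\text{ lies in a translate of }\rho K\}.$$
Equivalently, it is the least $\rho$ for which some nominal point $u_0$ satisfies
$$\max_{u\in\mathcal U}y^\top(u-u_0)\le\rho\max_{s\in\mathcal S}y^\top(s-u_0),\qquad\forall y\in\mathbb R^m.$$
So $\rho$ is the factor by which $\mathcal U$ can overstate the safety margin of a linear constraint. It is unchanged when one invertible affine map is applied to both sets.

Let $\rho_L(\mathcal S)$ be the infimum of the ratio of $\mathcal U(\mathcal S,D_1)\cap\dots\cap\mathcal U(\mathcal S,D_L)$ over all orthonormal bases $D_1,\dots,D_L$, and let $\rho_L(m)=\sup_{\mathcal S}\rho_L(\mathcal S)$. The *John ellipsoid* is the ellipsoid of largest volume in $K$. The *aspect ratio* $\chi(\mathcal S)$ is the ratio of its longest axis to its shortest.

We use three published results.

**Fact 1** (John 1948). If the John ellipsoid of a convex body $K_0$ is the unit ball, there are $M\le m(m+3)/2$ unit vectors $y_\nu$ and weights $\pi_\nu>0$ such that $y_\nu^\top x\le1$ on $K_0$, $\sum\pi_\nu y_\nu=0$, and $\sum\pi_\nu y_\nu y_\nu^\top=I$. Moreover, every convex body contains its minimum-volume enclosing ellipsoid shrunk about its center by the factor $m$. For centrally symmetric bodies, $\sqrt m$ suffices.

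**Fact 2** (Davidson and Szarek 2001, Theorem II.13). For an $a\times b$ matrix with independent standard normal entries and $a\le b$, each of the events $\sigma_1>\sqrt b+\sqrt a+t$ and $\sigma_a<\sqrt b-\sqrt a-t$ has probability at most $e^{-t^2/2}$ for $t>0$.

**Fact 3** (Pajor and Tomczak-Jaegermann 1986). Let $P\subset\mathbb R^m$ be a convex body symmetric about the origin, let $\xi$ be a standard Gaussian vector, and let $1\le n<m$. Some subspace of codimension $n$ meets $P$ only in points of norm at most $Cn^{-1/2}\,\mathbb E\max_{x\in P}\xi^\top x$.

The following bounds are elementary, and the second is a standard use of Fact 1.

**Proposition 1.** *The PCA box has ratio at most $N\sqrt m$. Moreover, $\rho_1(\mathcal S)\le m^{3/2}$, and $\rho_1(\mathcal S)\le m$ when $K$ is centrally symmetric.*

*Proof.* Let $\bar s$ be the sample mean, and let $X_0=\sum_i\sigma_iv_id_i^\top$ be the singular value decomposition of the centered $N\times m$ data matrix. A point of the PCA box satisfies $u-\bar s=\sum_i\theta_i\sigma_id_i$ with $|\theta_i|\le1$. Thus $u-\bar s=X_0^\top a$ for $a=\sum_i\theta_iv_i$. The entries of $a$ sum to zero and have absolute value at most $\sqrt m$. Therefore
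$$\bar s+\frac{u-\bar s}{N\sqrt m}=\sum_{j=1}^N\frac1N\Big(1+\frac{a_j}{\sqrt m}\Big)s_j\in K .$$
For the other claims, take the axes of the minimum-volume enclosing ellipsoid. The induced box lies in this ellipsoid enlarged by $\sqrt m$, and Fact 1 applies. ∎

**Remark 1.** The axes of that ellipsoid are the principal directions of the scenarios under the D-optimal design weights (Todd 2016). Hence a reweighted PCA always achieves $m^{3/2}$. Ordinary PCA achieves the same order when $N=O(m)$.

## 3. Intersection of Two Boxes

Rotating the axes at random is effective on a subspace where the John ellipsoid is nearly round. An elongated ellipsoid need not split into few orthogonal subspaces of this kind. We create round subspaces by tilting long axes toward shorter ones, as in the classical construction of a spherical section of an ellipsoid. Tilting needs spare short directions, and each box takes them from the groups assigned to the other box.

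### 3.1. Construction

Choose orthonormal coordinates in which the John ellipsoid is $\{\Sigma x:\|x\|\le1\}$, with $\Sigma=\operatorname{diag}(\alpha_1,\dots,\alpha_m)$ and $\alpha_1\le\dots\le\alpha_m$. There are three steps.

(i) *Grouping.* Split $[m]$ into consecutive groups $J_1,\dots,J_r$ of sizes $k_1,\dots,k_r$ as follows. Given the first $b-1$ groups, let $\tau_b$ be the smallest remaining semi-axis and put $c_b=k_{b-1}+k_{b-3}+\cdots$, with $c_1=0$. The group $J_b$ consists of all remaining indices with $\alpha_i\le3\tau_b$, called *short*, and the next $c_b$ indices, called *long*. If fewer than $c_b$ remain, take them all. By construction, $\tau_{b+1}>3\tau_b$.

(ii) *Tilting.* We define matrices $V_b$ with orthonormal columns $v_i$, $i\in J_b$, supported on $J_1\cup\dots\cup J_b$. Among the vectors supported on $J_1\cup\dots\cup J_{b-1}$, those orthogonal to the columns of $V_{b-2},V_{b-4},\dots$ form a space of dimension $c_b$. Choose orthonormal vectors $\hat e_i$ in this space, one for each long $i\in J_b$. Set
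$$v_i=e_i\quad(i\text{ short}),\qquad v_i=\theta_ie_i+\sqrt{1-\theta_i^2}\,\hat e_i,\quad\theta_i=3\tau_b/\alpha_i\quad(i\text{ long}).$$
The matrices $V_b$ with $b$ of a given parity have mutually orthogonal ranges.

(iii) *Rotating.* Let $w(d)=\max_{u,u'\in K}d^\top(u-u')$. In the range of each $V_b$, choose an orthonormal basis for which $\sum w(d)^2$ is at most its average over uniformly random orthonormal bases of that range. Complete the vectors chosen for odd $b$ to an orthonormal basis $D_1$, and those for even $b$ to $D_2$.

### 3.2. Conservativeness Guarantee

**Theorem 1.** *Every scenario set satisfies*
$$\rho_2(\mathcal S)\le52\,m\ln(m+1)\qquad\text{and}\qquad\rho_1(\mathcal S)\le18\,m\sqrt{(1+\ln\chi(\mathcal S))\ln(m+1)} .$$

*Proof.* We first count the groups. For $b<r$ we have $k_b\ge1+k_{b-1}+k_{b-3}+\cdots$. By induction, $k_b\ge\mathrm{Fib}_{b+1}$, where $\mathrm{Fib}_1=\mathrm{Fib}_2=1$ start the Fibonacci sequence. Summing gives $m+1\ge\mathrm{Fib}_{r+2}\ge((1+\sqrt5)/2)^r$. Hence $r\le2.08\ln(m+1)$.

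For $i\in J_b$, write $\Sigma v_i=\mu_i(e_i+a_i)$, where $\mu_i=\min\{\alpha_i,3\tau_b\}\ge\tau_b$. Here $a_i=0$ for short $i$, and $a_i=\sqrt{1-\theta_i^2}\,\Sigma\hat e_i/(3\tau_b)$ for long $i$. Let $A$ have columns $a_i$. Its block with rows $J_{b'}$ and columns $J_b$ vanishes unless $b'<b$, and then has norm at most $\tau_{b'+1}/(3\tau_b)\le3^{b'-b}$. Summing over block diagonals gives $\|A\|\le1/2$. Separating the rows in $J_b$ from the earlier rows also gives $\|\Sigma V_b\|^2\le10\tau_b^2$.

Apply Fact 1 to $K_0=\Sigma^{-1}K$. Every $x\in K_0$ equals $-\sum_\nu\pi_\nu(1-y_\nu^\top x)y_\nu$, and the coefficients $\pi_\nu(1-y_\nu^\top x)$ are nonnegative with sum $m$. Therefore
$$w(d)\le2m\max_\nu|y_\nu^\top\Sigma d| .$$
For $M$ centered normal variables $\xi_\nu$ of variance at most $v$, we have $\mathbb E\exp(\xi_\nu^2/4v)\le\sqrt2$. Jensen's inequality then gives $\mathbb E\max\xi_\nu^2\le4v\ln(\sqrt2M)\le8v\ln(m+1)$. By homogeneity, the average in step (iii) equals $\mathbb E\,w(V_b\xi)^2$ for a standard Gaussian vector $\xi$. It is thus at most $320\,m^2\tau_b^2\ln(m+1)$.

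Now let $u=\Sigma x$ belong to both boxes. Since $0\in K$, we have $|d^\top u|\le w(d)$ for every chosen direction $d$. Hence, for every $b$,
$$\tau_b^2\sum_{i\in J_b}\big((e_i+a_i)^\top x\big)^2\le\|V_b^\top u\|^2\le320\,m^2\tau_b^2\ln(m+1).$$
Dividing by $\tau_b^2$ and summing over $b$ yields
$$\|(I+A)^\top x\|^2\le320\,r\,m^2\ln(m+1).\tag{1}$$
As $\|A\|\le1/2$, we obtain $\|x\|\le52\,m\ln(m+1)$. The John ellipsoid lies in $K$, so the first bound follows.

For the second bound, run the construction with every $c_b=0$. Then $A=0$ and $r\le1+\ln\chi(\mathcal S)$. All the ranges are now orthogonal, so the chosen directions define a single box, and (1) gives the result. ∎

**Remark 2.** The intersection has $4m$ inequalities for every $N$. When $N=m+1$, the John ellipsoid is homothetic to the covariance ellipsoid, so the construction starts from ordinary PCA. The theorem does not cover the particular pair used by Cheramin et al. (2021), whose two boxes may coincide.

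## 4. Lower Bound for a Single Box

If the scales of the data are widely separated, orthogonality forces the edges of a box to follow a prescribed chain of subspaces. We first show that a tight box around a simplex has an edge matrix with short columns and a bounded inverse. We then build a chain along which no matrix has both properties.

### 4.1. Parallelotopes Around a Simplex

Let $\mathcal S_0=\{0,e_1,\dots,e_m\}$, with hull $\Delta$. Its barycentric coordinates are $\beta_a(u)=u_a$ for $a\in[m]$ and $\beta_0(u)=1-\sum_au_a$.

**Lemma 1.** *Every compact $\mathcal U\supseteq\Delta$ satisfies*
$$\rho(\mathcal U,\mathcal S_0)=1+\sum_{a=0}^m\max_{u\in\mathcal U}\big(-\beta_a(u)\big).\tag{2}$$
*If $\mathcal U=u_0+T[-\frac12,\frac12]^m$ and $T$ has columns $t_i$, then the entries of $T^{-1}$ lie in $[-1,1]$, and $\rho(\mathcal U,\mathcal S_0)\ge\frac12\sum_i\|t_i\|_1\ge m/2$.*

*Proof.* The translates of $\rho\Delta$ are the sets $\{u:\beta_a(u)\ge-x_a\ \forall a\}$ with $1+\sum_ax_a=\rho$. This gives (2). For the parallelotope, the $a$th maximum equals $-\beta_a(u_0)+\frac12\sum_i|T_{ai}|$ when $a\ge1$, and it is at least $-\beta_0(u_0)$ when $a=0$. Summing gives the first inequality. Since $0,e_a\in\mathcal U$, we have $T^{-1}e_a\in[-1,1]^m$. The identity $T^{-1}T=I$ then gives $\|t_i\|_1\ge1$. ∎

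Formulas of this kind for a simplex and a cube appear in Nevskii (2011).

### 4.2. A Random Chain of Subspaces

For the rest of this section, $m$ is sufficiently large. Put
$$\ell=10\lceil\ln m\rceil,\quad R=\Big\lceil\sqrt{\ln m/\ln\ell}\,\Big\rceil,\quad\lambda=\ell^{6R},\quad\kappa=\sqrt m/\lambda^9,\quad q=\lceil m/\lambda^8\rceil .$$
Then $\ln\lambda=O(\sqrt{\ln m\ln\ln m})$, the number $\lambda$ exceeds any fixed power of $\ell$, and $\lambda^{R/2}\ge m^3$.

Fix a positive integer $k\le m/\lambda^2$, and let $h$ be the least multiple of $k$ with $h\ge m/\lambda^2$. Set $n_j=Rh\ell^{3j}$ for $0\le j\le2R$. These numbers sum to at most $4Rm/\lambda\le m$. We split $x\in\mathbb R^m$ into consecutive groups $x^{(1)},\dots,x^{(2R)}$ of sizes $n_1,\dots,n_{2R}$, followed by a remainder. We write $x^{(<j)}$ for the first $j-1$ groups and use the same notation for the rows of a matrix.

Deleting the $q$ entries of largest absolute value from a vector $x$ leaves a vector $x_{\rm tail}$ of norm at most $\|x\|_1/\sqrt q$. In particular,
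$$\|x\|_1\le\kappa\quad\Longrightarrow\quad\|x_{\rm tail}\|\le\lambda^{-5}.\tag{3}$$

For $j\in[R]$, put $p_j=n_j/\ell\ge h$. Call a triple $(Q,B,X)$ *$j$-admissible* if:

- $Q$ is $h\times n_{j-1}$ and has orthonormal rows;
- $B$ is $h\times(n_1+\dots+n_{j-1})$ and $\|B\|\le\lambda$ (it is empty when $j=1$);
- $X$ is $(n_1+\dots+n_j)\times(n_j/2)$, its columns have $\ell_1$ norm at most $\kappa$, and $\sigma_{p_j}(X^{(j)})\ge1/2$.

The next proof weighs a small-ball probability against the size of a net, following the method of Gluskin (1981).

**Lemma 2.** *There are matrices $G_j\in\mathbb R^{n_{j-1}\times n_j}$, $j\in[2R]$, with the following properties.*

*(a) $\frac12\|y\|\le\|G_j^\top y\|\le2\|y\|$ for all $y$.*

*(b) Every $q\times q$ submatrix of $G_j$ has norm at most $\lambda^{-2}$.*

*(c) For $j\in[R]$, every $j$-admissible triple, and every $\Theta\in\mathbb R^{h\times n_j}$ with $\|\Theta\|\le\sqrt\lambda$,*
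$$\big\|(\lambda QG_j-\Theta)X^{(j)}+BX^{(<j)}\big\|_F>\sqrt h .\tag{4}$$

*Proof.* Give $G_j$ independent centered normal entries of variance $1/n_j$. By Fact 2, (a) fails for $G_j$ with probability at most $2e^{-n_j/32}$. For (b), apply Fact 2 with $t=3\sqrt{q\ln m}$ to at most $m^{2q}$ submatrices. Except with probability $m^{-5q/2}$, all have norm at most $5\sqrt{q\ln m/h}\le\lambda^{-2}$.

For (c), write $p=p_j$ and first fix an admissible triple. Choose $W$ with $\|W\|\le2$ such that $U=X^{(j)}W$ has $p$ orthonormal columns. Suppose that some allowed $\Theta$ makes the left side of (4) at most $2\sqrt h$. Multiplying by $W$ gives
$$\|\lambda QG_jU+BX^{(<j)}W\|_F\le4\sqrt h+\sqrt{\lambda h}\le2\sqrt{\lambda h}.$$
Thus $\sqrt{n_j}\,QG_jU$, a standard Gaussian vector of dimension $hp$, lies in a fixed ball of radius $2\sqrt{\ell/\lambda}\sqrt{hp}$. A ball of radius $\theta\sqrt n$ in $\mathbb R^n$ has Gaussian measure at most $(\theta\sqrt e)^n$, as is seen by multiplying its volume by the maximum density. The event therefore has probability at most $e^{-hp}$.

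Next, give every admissible triple a label. The label records the entries of $Q$ and $B$, and the positions and values of the $q$ largest entries (in absolute value) of each column of $X$. All values are rounded to multiples of $m^{-4}$, so each has at most $m^5$ possibilities. The logarithm of the number of labels is at most
$$15\,h\,n_{j-1}\ln m+3\,q\,n_j\ln m\le hp/2,$$
because $n_{j-1}=p/\ell^2$, $n_j=p\ell$, and $q\le2h/\lambda^6$.

Consider two triples with the same label. By (3), $\|X-X'\|_F\le3\sqrt m\,\lambda^{-5}$. Also $\|Q-Q'\|_F$ and $\|B-B'\|_F$ are at most $m^{-3}$, while $\|X\|_F\le m$. For the same $\Theta$, their left sides in (4) differ by at most
$$4\lambda\cdot3\sqrt m\,\lambda^{-5}+3\lambda m^{-2}\le\sqrt h$$
whenever (a) holds. Fix one admissible representative for each label. A union bound shows that the probability that (a) holds and (c) fails for this $j$ is at most $e^{-hp/2}$. Over all $j$, the failure probabilities sum to less than one. ∎

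Fix these matrices. Let $Z$ be the space of vectors $z\in\mathbb R^m$ with zero remainder and
$$z^{(j-1)}=\lambda G_jz^{(j)},\qquad2\le j\le2R .$$
The last group determines $z$ and is arbitrary, so $\dim Z=n_{2R}$. Choose subspaces $F_0\subset F_1\subset\dots\subset F_m$ with $\dim F_i=i$ and
$$F_{n_{2R}+a}=Z+\operatorname{span}(e_1,\dots,e_a),\qquad0\le a\le n_1+\dots+n_R .$$
Put $F_i=\mathbb R^m$ for $i>m$.

**Proposition 2.** *Let $T$ be invertible, with columns $t_i\in F_{k\lceil i/k\rceil}$. If all entries of $T^{-1}$ have absolute value at most $1/\sqrt k$, then*
$$\sum_{i=1}^m\|t_i\|_1>\frac{h\kappa}2\ge\frac{m^{3/2}}{2\lambda^{11}} .$$

*Proof.* Suppose that the sum is at most $h\kappa/2$. Then at most $h/2$ columns have $\ell_1$ norm above $\kappa$. For each $j\in[R]$, choose a set $I_j$ of $n_j/2$ indices $i=n_{2R}+a$ such that coordinate $a$ belongs to group $j$ and $\|t_i\|_1\le\kappa$.

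For $i\in I_j$, write $t_i=z_i+w_i$, where $z_i\in Z$ and $w_i$ is supported on the first $k\lceil a/k\rceil$ coordinates. Since $k$ divides every $n_\nu$, these coordinates lie in the first $j$ groups. Let $X_j$ consist of the first $j$ groups of rows of $(t_i)_{i\in I_j}$, and let $E_j=(z_i^{(j)})_{i\in I_j}$. Denote the rows of $T^{-1}$ by $f_i^\top$.

*Step 1: $E_j$ is small.* For $\nu>j$, the vector $z_i^{(\nu)}=t_i^{(\nu)}$ has $\ell_1$ norm at most $\kappa$. For $j<\nu<2R$, split both $z_i^{(\nu)}$ and $z_i^{(\nu+1)}$ into their $q$ largest entries and their tails. Then (3), (a), and (b) give
$$\|z_i^{(\nu)}\|\le\lambda^{-5}+\lambda\big(\lambda^{-2}\|z_i^{(\nu+1)}\|+2\lambda^{-5}\big)\le\lambda^{-1}\|z_i^{(\nu+1)}\|+3\lambda^{-4}.$$
Iterating gives $\|z_i^{(j+1)}\|\le\lambda^{1-R}\kappa+4\lambda^{-4}\le5\lambda^{-4}$. Hence $\|z_i^{(j)}\|\le10\lambda^{-3}$, and
$$\|E_j\|_F\le10\lambda^{-2}\sqrt h .\tag{5}$$

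*Step 2: $\sigma_{p_j}(X_j^{(j)})\ge1/2$.* Write $p=p_j$. The matrix $Y=X_j^{(j)}-E_j$ has columns $w_i^{(j)}$. Fix $i\in I_j$ and let $b=\lceil i/k\rceil$. The first $k(b-1)$ columns of $T$ span $F_{k(b-1)}\supseteq Z$, so $f_i$ vanishes on this space. The space $F_{kb}$ adds $k$ coordinate vectors, all in group $j$.

Let $\phi_i$ be $f_i^{(j)}$ with all entries outside these $k$ coordinates set to zero. Then $\|\phi_i\|\le1$, and for $i'\in I_j$ with $i'\le i$,
$$\phi_i^\top w_{i'}^{(j)}=f_i^\top t_{i'}=\delta_{ii'} .$$
Each column of $Y$ therefore has distance at least one from the span of the preceding columns. Consequently, the product of the singular values of $Y$ is at least one.

Since $\|Y\|\le m$, we obtain $1\le m^{2p}\sigma_{2p}(Y)^{n_j/2-2p}$. Thus $\sigma_{2p}(Y)\ge m^{-4/(\ell-4)}\ge e^{-1/2}$. Weyl's inequality and (5) give
$$\sigma_p(X_j^{(j)})\ge\sigma_{2p}(Y)-\sigma_{p+1}(E_j)\ge e^{-1/2}-10\lambda^{-2}\ge1/2 .$$

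*Step 3: a recursion.* The matrix $\Pi=\sum_{i\le n_{2R}}t_if_i^\top$ is a projection onto $Z$ that annihilates the other columns of $T$. Define the $n_0\times m$ matrix $\Psi$ by $\Psi x=\lambda G_1(\Pi x)^{(1)}$. Then
$$\|\Psi\|\le2\lambda\sqrt m\sum_i\|t_i\|_1\le m^2 .$$
Let $\Psi_j$ consist of the columns of $\Psi$ in group $j$. Set
$$\Phi_0=I_{n_0},\qquad\Phi_j=\lambda\Phi_{j-1}G_j-\Psi_j\quad(j\in[2R]).\tag{6}$$
For $z\in Z$ we have $\sum_\nu\Psi_\nu z^{(\nu)}=\lambda G_1z^{(1)}$. By induction, $\Phi_jz^{(j)}=\sum_{\nu>j}\Psi_\nu z^{(\nu)}$ for every $j\ge1$. In particular, $\Phi_{2R}=0$. For $j\in[R]$, the equations $\Psi t_i=0$, $i\in I_j$, become
$$(\lambda\Phi_{j-1}G_j-\Phi_j)X_j^{(j)}+(\Psi_1,\dots,\Psi_{j-1})X_j^{(<j)}=-\Phi_jE_j .\tag{7}$$

*Step 4: growth.* We construct subspaces $\mathbb R^{n_0}=\mathcal A_0\supseteq\dots\supseteq\mathcal A_R$, each of codimension less than $h$ in the preceding one, such that
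$$\|\Phi_j^\top y\|\ge\sqrt\lambda\,\|\Phi_{j-1}^\top y\|,\qquad\forall y\in\mathcal A_j .\tag{8}$$
Suppose that $\mathcal A_{j-1}$ has been constructed. On it, $\|\Phi_{j-1}^\top y\|$ is a Euclidean norm. It suffices to show that the quadratic form $\|\Phi_j^\top y\|^2-\lambda\|\Phi_{j-1}^\top y\|^2$ is not negative definite on any $h$-dimensional subspace of $\mathcal A_{j-1}$.

Assume that it is. Choose a basis matrix $A$ of that subspace such that $Q=A^\top\Phi_{j-1}$ has orthonormal rows. Then $\Theta=A^\top\Phi_j$ has norm at most $\sqrt\lambda$. If $y=Ax$ with $\|x\|=1$, the earlier cases of (8) give $\|\Phi_\nu^\top y\|\le\lambda^{-(j-1-\nu)/2}$ for $0\le\nu<j$. By (6),
$$\|\Psi_\nu^\top y\|\le3\sqrt\lambda\,\lambda^{-(j-1-\nu)/2},\qquad1\le\nu<j .$$
Hence $B=A^\top(\Psi_1,\dots,\Psi_{j-1})$ has norm at most $6\sqrt\lambda\le\lambda$. By Step 2, the triple $(Q,B,X_j)$ is $j$-admissible. Multiplying (7) by $A^\top$ shows that the left side of (4) equals $\|\Theta E_j\|_F$. By (5), this is less than $\sqrt h$, contradicting (c). So $\mathcal A_j$ exists.

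Since $n_0=Rh$, the space $\mathcal A_R$ contains a unit vector $y$. By (8), $\|\Phi_R^\top y\|\ge\lambda^{R/2}\ge m^3$. For $R<j\le2R$, (6) and (a) give, by induction,
$$\|\Phi_j^\top y\|\ge\tfrac\lambda2\|\Phi_{j-1}^\top y\|-m^2\ge m^3 .$$
This contradicts $\Phi_{2R}=0$. ∎

### 4.3. The Scenario Set

**Theorem 2.** *For all sufficiently large $m$ and every $r\in[m]$, there is a set $\mathcal S$ of $m+1$ scenarios with $\chi(\mathcal S)\le m^{6r}$ and*
$$\rho_1(\mathcal S)\ge m\sqrt r\,\exp\big(-C\sqrt{\ln m\,\ln\ln m}\big).$$

*Proof.* The covariance matrix of $\mathcal S_0$ has condition number $m+1$, so $\chi(\mathcal S_0)=\sqrt{m+1}$. If $r<2\lambda^2$, take $\mathcal S=\mathcal S_0$ and apply Lemma 1.

Otherwise, use the chain of Section 4.2 with $k=\lceil m/r\rceil\le2m/r\le m/\lambda^2$. Let $H$ be the linear map that multiplies $F_{kb}\cap F_{k(b-1)}^\perp$ by $m^{6b}$ for each $b\in[r]$. Put $\mathcal S=H\mathcal S_0$. Then $\chi(\mathcal S)\le m^{6(r-1)}\sqrt{m+1}\le m^{6r}$.

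Let $\mathcal U$ be any box containing $\mathcal S$, and let $\rho$ be its ratio. We may assume $\rho\le m^{3/2}$. Write $H^{-1}\mathcal U=u_0+T[-\frac12,\frac12]^m$. By Lemma 1, the entries of $T^{-1}$ lie in $[-1,1]$, and
$$\sum_i\|t_i\|_1\le2\rho,\qquad\|T\|\le2m^{3/2},\qquad\|T^{-1}\|\le m .$$

The vectors $Ht_i$ are the edges of $\mathcal U$, so they are orthogonal. Order them by nondecreasing length. Then $\|Ht_i\|$ is the $i$th smallest singular value of $HT$, which is at most $m^{6b}\|T\|$ for $b=\lceil i/k\rceil$. Let $\tilde t_i$ be the orthogonal projection of $t_i$ onto $F_{kb}$. Since $m^{6(b+1)}\|t_i-\tilde t_i\|\le\|Ht_i\|$, we get $\|t_i-\tilde t_i\|\le2m^{-9/2}$.

The matrix $\tilde T$ with columns $\tilde t_i$ thus satisfies $\|T-\tilde T\|\le2m^{-4}$. It is invertible, the entries of its inverse lie in $[-2,2]$, and $\sum_i\|\tilde t_i\|_1\le3\rho$. Proposition 2, applied to $2\sqrt k\,\tilde T$, gives $6\sqrt k\,\rho\ge m^{3/2}/(2\lambda^{11})$. Therefore $\rho\ge m\sqrt r/(17\lambda^{11})$. ∎

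**Corollary 1.** *We have $\rho_1(m)=m^{3/2-o(1)}$. More generally, uniformly in $\chi\ge3$,*
$$\sup\{\rho_1(\mathcal S):\chi(\mathcal S)\le\chi\}=m^{1+o(1)}\sqrt{\min\{m,\ln\chi\}} .$$

*Proof.* Proposition 1 and Theorem 1 give the upper bounds. For $\chi\ge m^6$, apply Theorem 2 with $r=\min\{m,\lfloor\ln\chi/(6\ln m)\rfloor\}$. For smaller $\chi$, a regular simplex has aspect ratio one and satisfies $\rho_1\ge m/2$, by Lemma 1 and affine invariance. ∎

The gap between one box and two appears in the optimal value of a single RO model, which is fixed before the axes are chosen.

**Corollary 2.** *There are $m+1$ scenarios and a robust linear program whose optimal value is $1$ under the convex hull, at least $m^{3/2-o(1)}$ under every box containing the scenarios, and at most $52\,m\ln(m+1)$ under the intersection of two such boxes.*

*Proof.* Take $\mathcal S=H\mathcal S_0$ from Theorem 2 with $r=m$, and consider
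$$\min_x\Big\{\sum_{a=0}^mx_a:\ x_a\ge\frac1{m+1}-\beta_a(H^{-1}u),\ \ \forall u\in\mathcal U,\ a=0,\dots,m\Big\}.$$
By (2), its value is $\rho(\mathcal U,\mathcal S)$. Now apply Theorem 2 and the construction of Theorem 1. ∎

## 5. Lower Bound for Several Boxes

We now show that a bounded number of additional boxes cannot lower the exponent again. The example is centrally symmetric, and we place no limit on its number of scenarios.

**Theorem 3.** *For all sufficiently large $m$ and $1\le L\le m/4$, we have $\rho_L(m)\ge c\,m/(\sqrt L\ln m)$.*

*Proof.* Let $M=m^4$, and draw independent centered Gaussian vectors $g_1,\dots,g_M$ with covariance $I/m$. By Fact 2 and a union bound, the following hold together with positive probability:

- $\|g_\nu\|\le2$ for all $\nu$;
- $\sum_\nu g_\nu g_\nu^\top\succeq\frac M{2m}I$;
- any $m$ of the vectors form a matrix of norm at most $4\sqrt{\ln m}$.

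For the last property, take $t=3\sqrt{m\ln m}$ and note that there are at most $m^{4m}$ subsets.

Let $K_0=\{x:|g_\nu^\top x|\le1\ \forall\nu\}$. Its support function $\psi$ is the norm with unit ball $\operatorname{conv}(\pm g_\nu)$. Put $n=\lfloor m/(4L)\rfloor$. By Fact 3, there is an $n$-dimensional subspace $F$ such that $\psi(f)\ge\delta\|f\|$ on $F^\perp$, where $\delta=c\sqrt{n/\ln m}$.

Choose $\eta\in(0,1)$ such that $\eta\psi\le\delta/5$ on the unit ball. Let $P_F$ be the orthogonal projection onto $F$, and put $H=\eta P_F+(I-P_F)$. Take $\mathcal S$ to be the vertex set of $HK_0$.

Fix $L$ orthonormal bases, and let $\mathcal U$ be the intersection of their boxes. Then $Hx\in\mathcal U$ exactly when $|(Hd)^\top x|\le\psi(Hd)$ for all $Lm$ basis vectors $d$. Call $d$ *exceptional* if $\|P_Fd\|^2>1/2$. In each basis, $\sum_d\|P_Fd\|^2=n$, so at most $2nL\le m/2$ vectors are exceptional. Every other $d$ satisfies $\|Hd\|\le1$ and
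$$\psi(Hd)\ge\delta/\sqrt2-\delta/5\ge\delta/2 .$$

Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the vectors $Hd$ with $d$ exceptional. Its rank is at least $m/2$, so $\sum_\nu\|\Pi g_\nu\|^2\ge M/4$. Put $\theta=4\sqrt{\ln m/m}$. For each nonexceptional $d$, fewer than $m$ indices satisfy $|g_\nu^\top\Pi Hd|>\theta$. Discard all these indices, at most $m^3$ in total. Since $M/4-4m^3\ge M/5$, some remaining index has $\|\Pi g_\nu\|^2\ge1/5$.

For $x=\delta\,\Pi g_\nu/(2\theta)$, we have $\pm Hx\in\mathcal U$ and $g_\nu^\top x\ge\delta/(10\theta)$. On a translate of $\rho K_0$, the functional $g_\nu^\top$ varies by at most $2\rho$. Hence $\rho(\mathcal U,\mathcal S)\ge\delta/(10\theta)$, which has the stated order. ∎

**Remark 3.** By Proposition 1, one box already achieves the ratio $m$ for centrally symmetric data. Together with Corollary 1, this shows that the exponent $3/2$ requires data that are both asymmetric and strongly anisotropic.

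## 6. Conclusion

We determined the worst-case conservativeness of scenario-induced boxes up to factors $m^{o(1)}$. The exponent is $3/2$ for one box and $1$ for the intersection of any fixed number $L\ge2$ of boxes. In the worst case, searching for better orthogonal axes gains almost nothing over reweighted PCA, whereas a second box gains almost $\sqrt m$.

Several questions remain. First, our lower bounds are asymptotic and are not informative in small dimensions. We do not know whether $\rho_1(m)$ has exact order $m^{3/2}$, or whether $\rho_2(m)=O(m)$. Second, the two-box construction uses the John ellipsoid of the hull, and we have not shown that it can be carried out in polynomial time for arbitrary $N$. Finally, the right order of $\rho_L(m)$ is open when $L$ grows like a power of $m$.

## References

Bizeul, P. and Klartag, B. (2025). Distances between non-symmetric convex bodies: optimal bounds up to polylog. arXiv:2510.20511.

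Cheramin, M., Cheng, J., Chen, R. L.-Y., and Pinar, A. (2021). Data-driven robust optimization using scenario-induced uncertainty sets. arXiv:2107.04977.

Chumpitaz-Flores, P., Duong, M., Borrero, J. S., and Hua, K. (2026). Which directions matter? Sparse design for affine robust optimization. arXiv:2606.14648.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366.

Dimitrov, D., Knauer, C., Kriegel, K., and Rote, G. (2009). Bounds on the quality of the PCA bounding boxes. *Computational Geometry*, 42:772–789.

Fairbrother, J., Goerigk, M., and Zeng, Q. (2026). Constructing data-driven budgeted uncertainty sets for robust optimization. arXiv:2610.37537.

Gluskin, E. D. (1981). Diameter of the Minkowski compactum is approximately equal to $n$. *Functional Analysis and Its Applications*, 15:57–58.

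Gordon, Y., Litvak, A. E., Meyer, M., and Pajor, A. (2004). John's decomposition in the general case and applications. *Journal of Differential Geometry*, 68:99–119.

John, F. (1948). Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, 187–204.

Lassak, M. (1993). Approximation of convex bodies by rectangles. *Geometriae Dedicata*, 47:111–117.

Lassak, M. and Szarek, S. J. (2026). Banach–Mazur distance and related methods of comparing convex bodies. arXiv:2611.21947.

Nevskii, M. (2011). Properties of axial diameters of a simplex. *Discrete & Computational Geometry*, 46:301–312.

Ning, C. and You, F. (2018). Data-driven decision making under uncertainty integrating robust optimization with principal component analysis and kernel smoothing methods. *Computers & Chemical Engineering*, 112:190–210.

Pajor, A. and Tomczak-Jaegermann, N. (1986). Subspaces of small codimension of finite-dimensional Banach spaces. *Proceedings of the American Mathematical Society*, 97:637–642.

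Schwarzkopf, O., Fuchs, U., Rote, G., and Welzl, E. (1998). Approximation of convex figures by pairs of rectangles. *Computational Geometry*, 10:77–87.

Todd, M. J. (2016). *Minimum-Volume Ellipsoids: Theory and Algorithms*. SIAM.
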